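# The Size and Shape of Cliques in Latent Distance Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent distance models place the nodes of a network on a manifold of dimension $p$ and make nearby nodes more likely to connect. Recent methods for learning the geometry of this manifold treat each large clique as a single point. We determine what such a clique looks like. A typical clique of $\ell$ nodes sits at a mode of the latent density and, magnified by a factor of order $\ell$, converges to a profile that depends only on $p$. For the logistic link, the free energy of this profile determines the clique number to within one node. For the exponential link, the clique number of an $n$-node network has order $n^{1/(p+2)}$, with upper and lower constants that agree as $p\to\infty$. Under this link, curvature changes the probability of a clique at relative order $1/\ell$, and positive curvature makes large cliques rarer. The diameter of a clique is asymptotic to $2\log\ell/\ell$, although it was previously stated to be exponentially small. As a result, the existing degree-corrected distance estimator can have a bias that dominates its standard error. A simpler correction restores asymptotic normality.

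## 1 Introduction

Many networks are well described by giving each node a hidden position and letting the chance of an edge fall with distance (Hoff et al., 2002). The geometry of the hidden space is then a feature of the network that one would like to estimate. The difficulty is that each pair of nodes supplies only one binary observation of its distance.

Cliques offer a way around this. The nodes of a large clique should be close together, so the $\ell^2$ pairs between two cliques of size $\ell$ act as repeated measurements of one distance. Lubold et al. (2023) use this idea to test the geometry of the latent space. Wilkins-Reeves and McCormick (2022), henceforth WM, use it to estimate curvature.

We ask what a clique looks like when it is not treated as a point. The question matters because the standard error of a distance between cliques has order $1/\ell$, so any internal structure at that scale affects inference. We find that $1/\ell$ is exactly the scale of a clique.

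We make four contributions. First, we identify the limiting shape of a clique. It is the equilibrium of a gas whose particles attract each other with constant force. Second, we use the free energy of this gas to locate the clique number. Third, we find the first effect of curvature on clique formation. Fourth, we derive the bias of the WM distance estimator and give an asymptotically normal replacement.

Section 1.1 reviews related work. Section 2 states the results on cliques, Section 3 applies them to distance estimation, and Section 4 lists what remains open. All proofs are in Appendix A.

### 1.1 Literature Review

The clique number of a dense Erdős–Rényi graph is concentrated on two values (Matula, 1976; Bollobás and Erdős, 1976). Bogerd et al. (2020) extend this to rank-one models. For general graphons, Doležal et al. (2017) find the leading logarithmic term. McKinley (2019) finds polynomial orders of growth for graphons on the unit interval that reach probability one at isolated points. Cliques of fixed size have been studied in scale-free geometric models (Michielan and Stegehuis, 2022; Hirsch et al., 2026).

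The closest work is that of Lubold et al. (2023), who argue that the positions in a large clique coalesce, and of WM, whose Lemmas 7 and 8 state exponential rates for this. WM also show that the expected number of cliques of size $n^{1/(p+2)-\epsilon}$ diverges. We prove that their exponent $1/(p+2)$ is the true exponent of the clique number. Their two localization rates are incorrect, and we replace them with sharp ones.

Our tools come from the mean-field theory of interacting particles (Messer and Spohn, 1982; Chafaï et al., 2014). Existence of equilibria for energies like ours is studied by Carrillo et al. (2019), and our uniqueness argument follows McCann (1997). In one dimension the gas is the self-gravitating system solved by Rybicki (1971).

## 2 Methods

We first fix the model. We then describe a set of nodes conditioned to be a clique, pass to the cliques present in an observed network, and finally isolate the role of curvature.

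### 2.1 Geometric Environment

Node $i$ has a position $Z_i$ and a random effect $\nu_i=-u_i\le0$. Put $t_{ij}=d(Z_i,Z_j)+u_i+u_j$. We assume throughout:

- **(A1)** The $Z_i$ are iid on a complete, connected, smooth Riemannian manifold $\mathcal M$ of dimension $p\ge2$. Their density $f$ is continuous and compactly supported, with maximum $f_*$.
- **(A2)** The $u_i$ are iid and independent of the positions. Their density $g$ is bounded and continuous on $[0,\infty)$, and $g_0=g(0)>0$.
- **(A3)** Given these variables, edges are independent with probabilities $q\,e^{-h(t_{ij})}$. Here $0<q\le1$, and $h$ is convex with $h(0)=0$ and $\beta=h'(0)>0$.

The **exponential link** of WM has $q=\beta=1$ and $h(t)=t$. The **logistic link** $\operatorname{expit}(\varphi-t)$ has $q=\operatorname{expit}(\varphi)$ and $\beta=1-q$. We do not assume constant curvature.

### 2.2 Identifying the Shape of a Clique

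A tight configuration is more likely to form a clique, but is less likely to be sampled. For a probability density $\rho$ on $\mathbb R^p$ with finite mean, this trade-off is measured by the free energy

$$\mathcal F(\rho)=\int\rho\log\rho+\frac12\iint|x-y|\,\rho(x)\rho(y)\,dx\,dy .$$

**Lemma 1.** *The functional $\mathcal F$ has a finite minimum $-s_p$ and exactly one minimizer $\rho_p$ with mean zero. This density is radial and log-concave, and*

$$\rho_p(x)\propto\exp\Big(-\int|x-y|\rho_p(y)\,dy\Big),\qquad \iint|x-y|\rho_p(x)\rho_p(y)\,dx\,dy=2p .$$

*Every minimizing sequence converges weakly to $\rho_p$ after translations.*

Given $\ell$ nodes, let $o$ be their *medoid*, the position $Z_i$ that minimizes $\sum_jd(Z_i,Z_j)$, with ties broken by index. Identify $T_o\mathcal M$ with $\mathbb R^p$ by an orthonormal frame. The *mark* of node $i$ is

$$\xi_i=\beta\ell\,\big(\exp_o^{-1}Z_i,\;u_i\big)\in\mathbb R^p\times[0,\infty).$$

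Let $\mu_*=\rho_p\otimes\mathrm{Exp}(1)$. We call the nodes **$\eta$-typical** if two conditions hold:

- $f(o)\ge f_*-\eta$.
- The empirical distribution of the marks is within $1$-Wasserstein distance $\eta$ of a translate of $\mu_*$ by some $a\in\mathbb R^p$ with $|a|\le2p+2$.

Let $C_\ell$ be the event that nodes $1,\dots,\ell$ form a clique.

**Theorem 2 (Clique Profile).** *As $\ell\to\infty$,*

$$P(C_\ell)=q^{\binom\ell2}\left(\frac{f_*g_0e^{s_p}+o(1)}{(\beta\ell)^{p+1}}\right)^{\ell}. \tag{1}$$

*For each $\eta>0$ there is $c>0$ such that, for all large $\ell$, the nodes are $\eta$-typical with probability at least $1-e^{-c\ell}$ given $C_\ell$.*

Thus the latent density chooses the location of a clique and the link chooses its scale. The shape depends only on the dimension. The proof is in Section A.2. The outermost nodes lie a logarithmic factor farther out.

**Theorem 3 (Clique Diameter).** *Take the exponential link and condition on $C_\ell$. The set $\{(\ell/\log\ell)\exp_{Z_1}^{-1}Z_i: i\le \ell\}$ converges in probability, in Hausdorff distance, to the closed unit ball. Moreover,*

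$$\frac{\ell}{\log\ell}\max_{i,j}d(Z_i,Z_j)\to_P2,\qquad\frac{\ell}{\log\ell}\max_i|\nu_i|\to_P1,$$

*and the diameter exceeds $10\log\ell/\ell$ with probability $O(\ell^{-2})$.*

The proof is in Section A.3. This result contradicts Lemmas 7 and 8 of WM. Their proofs bound the probability of a clique that is not exponentially concentrated by $e^{-c\ell^2}$. In fact almost all cliques are of this kind, and by (1) their probability is $e^{-O(\ell\log\ell)}$.

### 2.3 Cliques in the Observed Network

Let $\omega_n$ be the size of the largest clique in a network with $n$ nodes. Define

$$\lambda=\frac{f_*g_0e^{1+s_p}}{\beta^{p+1}},$$

and, when $q<1$,

$$\ell_n=2\log_{1/q}(\lambda n)-2(p+2)\log_{1/q}\big(2\log_{1/q}n\big)+1 .$$

**Theorem 4 (Clique Number).** *For each $\epsilon>0$, the following hold with probability tending to one.*

1. *If $q<1$, then $\lfloor\ell_n-\epsilon\rfloor\le\omega_n\le\lfloor\ell_n+\epsilon\rfloor$.*
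2. *If $q=1$, then $\theta_p\le\omega_n/(\lambda n)^{1/(p+2)}\le1+\epsilon$. Here $\theta_p>0$ depends only on $p$, and $\theta_p\to1$ as $p\to\infty$.*

For the logistic link, the leading term is that of an Erdős–Rényi graph. The dimension appears in the second term and the clique profile in the constant term.

Conditioning a fixed set on $C_\ell$ differs from finding a clique in the data. The next result shows that both give the same profile.

**Theorem 5.** *Let $\ell\to\infty$. Suppose that $\ell\le\ell_n-\epsilon$ for some $\epsilon>0$ if $q<1$, and that $\ell=o(n^{1/(p+2)})$ if $q=1$. For each $\eta>0$ there is $c>0$ such that, with probability tending to one, the network has $\ell$-cliques and all but a fraction $e^{-c\ell}$ of them are $\eta$-typical.*

When $q<1$ and $\ell_n$ stays away from the integers, this includes the maximum cliques. Both theorems are proved in Section A.4.

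### 2.4 The Effect of Curvature

Curvature is absent from the preceding results. It appears in a finer expansion. For independent $X,Y\sim\rho_p$, write $|X\wedge Y|^2=|X|^2|Y|^2-\langle X,Y\rangle^2$ and

$$c_p=\frac1{12p(p-1)}\left(2(p-1)\,\mathbb E|X|^2-\mathbb E\frac{|X\wedge Y|^2}{|X-Y|}\right).$$

**Theorem 6 (Curvature Expansion).** *Take the exponential link, with uniform positions on a compact manifold $\mathcal M$ whose average scalar curvature is $\bar S$. Let $P_0$ refer to the same model on a flat torus of equal dimension and volume. Then $c_p>0$ and*

$$\frac{P(C_\ell)}{P_0(C_\ell)}=1-\frac{c_p\bar S}{\ell}+o(1/\ell).$$

For constant sectional curvature $\kappa$ we have $\bar S=p(p-1)\kappa$. At equal volume, a sphere therefore produces large cliques less often than a flat torus. On a surface of known area, the Gauss–Bonnet theorem shows that the correction determines the Euler characteristic. The proof is in Section A.5.

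## 3 Application: Distance Estimation

We now use the exponential link. Let $\mathcal X,\mathcal Y$ be disjoint $\ell$-cliques. Let $d_{\mathcal{XY}}$ be the average latent distance between their nodes, and $\hat p$ the fraction of the $\ell^2$ cross pairs that are joined. WM propose

$$\hat d=-\log\hat p+\hat\gamma_{\mathcal X}+\hat\gamma_{\mathcal Y},\qquad\hat\gamma_{\mathcal X}=\log\frac{\text{mean degree in }\mathcal X}{\text{maximum degree in }\mathcal X}.$$

The terms $\hat\gamma$ are meant to remove the random effects. Theorem 2 suggests a deterministic correction instead:

$$\tilde d=-\log\hat p-2/\ell .$$

We allow the two cliques to come from position densities $f_{\mathcal X},f_{\mathcal Y}$ satisfying (A1). These may both equal $f$, or may be two components of a cluster model. We consider two sampling schemes, with $\ell\to\infty$ in each.

- **(B1)** The sets $\mathcal X,\mathcal Y$ are fixed and conditioned to be cliques. The other $n-2\ell$ nodes follow (A1) and (A2), and $\ell=o(\sqrt n)$.
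- **(B2)** The network has two known groups of $n$ nodes, with densities $f_{\mathcal X}$ and $f_{\mathcal Y}$. One $\ell$-clique is drawn uniformly from each group, and $\ell=o(n^{1/(p+2)})$.

Let $\phi(z)=\int e^{-d(z,z')}f(z')\,dz'$, and let $o_{\mathcal X},o_{\mathcal Y}$ be the two medoids.

**Theorem 7.** *Under (B1),*

$$\hat d-d_{\mathcal{XY}}=-\Big(|\nabla\log\phi(o_{\mathcal X})|+|\nabla\log\phi(o_{\mathcal Y})|+o_P(1)\Big)\frac{\log\ell}{\ell}. \tag{2}$$

*Under (B1) or (B2), if $f_{\mathcal X}$ and $f_{\mathcal Y}$ have no common global maximizer, then*

$$\frac{\ell\,(\tilde d-d_{\mathcal{XY}})}{\sqrt{1/\hat p-1}}\to_dN(0,1). \tag{3}$$

The proof is in Section A.6. The bias arises because the node of largest degree owes its advantage mainly to its position. It is an outlier on the side of the clique that faces the rest of the network.

For an example, let $f=f_{\mathcal X}=f_{\mathcal Y}$ consist of two congruent, narrow, radially decreasing bumps at non-antipodal points of a sphere. With probability tending to $1/2$, the cliques sit at different modes. At either mode, the nearby bump contributes nothing to $\nabla\phi$ and the other contributes a nonzero vector. Hence $\ell(\hat d-d_{\mathcal{XY}})\to_P-\infty$, and the central limit theorem stated as Theorem 9 of WM fails. Their delta-method result for curvature is unaffected, provided that its input distances are asymptotically normal.

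## 4 Discussion

A typical large clique can be treated as a point for distance estimation, provided that the mean of its random effects is removed and its extreme nodes are not used for calibration.

For $q=1$ and fixed $p$, we have not shown that $\omega_n/n^{1/(p+2)}$ converges. Our result for observed cliques concerns uniform sampling, and a search heuristic may favor other shapes. Finally, we have treated the error in the distances only. The error from using an approximate midpoint in a curvature estimate is a separate matter.

## A Proofs of Theorems

We write $\mathrm{KL}$ for relative entropy and "whp" for "with probability tending to one."

### A.1 Proof of Lemma 1

**Existence.** Let $I(\rho)=\iint|x-y|\rho(x)\rho(y)\,dx\,dy$. Some point has mean distance at most $I(\rho)$ from $\rho$. After moving that point to the origin,

$$\mathcal F(\rho)\ge\int\rho\log\rho+\frac14\int|x|\rho+\frac14I(\rho)\ge-\log\int e^{-|x|/4}dx+\frac14I(\rho).$$

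A translated minimizing sequence therefore has bounded first moments and is tight. Along a weakly convergent subsequence, $I$ is lower semicontinuous. So is $\int\rho\log\rho$: up to a constant, it is the relative entropy with respect to the density proportional to $e^{-\sqrt{|x|}}$, minus the convergent term $\int\sqrt{|x|}\,\rho$. Every subsequential limit is thus a minimizer.

**The two identities.** Let $\rho$ be a minimizer, $\Phi(x)=\int|x-y|\rho(y)\,dy$, and $\rho'\propto e^{-\Phi}$. Convexity of $\int\rho\log\rho$ gives

$$\mathcal F\big((1-t)\rho+t\rho'\big)\le\mathcal F(\rho)-t\,\mathrm{KL}(\rho\|\rho')+O(t^2).$$

Hence $\rho=\rho'$. In particular, $\rho$ is positive and log-concave, with exponential tails. Dilation by $r$ changes $\mathcal F$ by $-p\log r+(r-1)I(\rho)/2$, so $I(\rho)=2p$.

**Uniqueness.** Let $T$ be the quadratic optimal transport map between two minimizers. Push the first forward by $(1-t)\,\mathrm{id}+tT$. The entropy term is convex in $t$ (McCann, 1997), and $I$ is convex in $t$ by the triangle inequality. Since $\mathcal F$ is constant along this path, $I$ is affine.

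It follows that $T(x)-T(y)$ is a nonnegative multiple of $x-y$ for almost every pair. The three multipliers of a non-collinear triple must agree. As $p\ge2$, we get $T(x)=rx+a$ almost everywhere, and $I=2p$ forces $r=1$. Uniqueness makes the centered minimizer radial. ∎

### A.2 Proof of Theorem 2

For marks $\xi=(x,u)$ and $\xi'=(x',u')$, set $\|\xi\|=|x|+u$ and $w(\xi,\xi')=|x-x'|+u+u'$. For a distribution $\mu$ of marks with spatial marginal $\mu_x$, define

$$\mathcal G(\mu)=\int\mu\log\mu+\frac12\iint w\,d\mu\,d\mu=\mathcal F(\mu_x)+\mathrm{KL}\big(\mu\,\|\,\mu_x\otimes\mathrm{Exp}(1)\big).$$

We set $\mathcal G=\infty$ if $\mu$ has no density or no finite mean. By Lemma 1, $\min\mathcal G=-s_p$. By Lemma 1 and Pinsker's inequality, minimizing sequences approach the set $\mathcal T$ of spatial translates of $\mu_*$ in the bounded Lipschitz metric.

**Lower bound.** Let $\sigma$ be $\mu_*$ conditioned on a large bounded set. For this step, take marks relative to a maximizer of $f$. Uniformly on the support of $\sigma$, a mark has density $(f_*g_0+o(1))(\beta\ell)^{-p-1}$, and $h(t_{ij})=(w(\xi_i,\xi_j)+o(1))/\ell$. Changing measure to $\sigma^{\otimes\ell}$ and applying Jensen's inequality gives

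$$\log P(C_\ell)\ge\binom\ell2\log q+\ell\left(\log\frac{f_*g_0}{(\beta\ell)^{p+1}}-\mathcal G(\sigma)+o(1)\right).$$

Enlarging the bounded set proves the lower bound in (1).

**Upper bound.** Let $H=\beta\sum_{i<j}t_{ij}$. Convexity of $h$ gives $P(C_\ell\mid Z,u)\le q^{\binom\ell2}e^{-H}$. Take marks relative to the medoid. Since $\sum_{i<j}d(Z_i,Z_j)\ge\frac\ell2\sum_id(o,Z_i)$,

$$H\ge\frac12\sum_i\|\xi_i\|. \tag{4}$$

Let $w_R\uparrow w$ be nonnegative continuous functions of compact support. Let $\mu$ be the empirical distribution of the $\ell-1$ marks other than the medoid's. Normal coordinates are asymptotically Euclidean at scale $1/\ell$, so for fixed $R$,

$$H\ge\frac\ell2\iint w_R\,d\mu\,d\mu-o(\ell). \tag{5}$$

Fix $\epsilon\in(0,1)$. For large $\ell$, uniformly over $z$ in the support of $f$, a mark taken relative to $z$ has density at most

$$(\beta\ell)^{-p-1}\big(f(z)g_0+\epsilon\big)e^{\epsilon\|\xi\|/4}.$$

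When $\|\xi\|/\ell$ is small this follows from continuity. Otherwise it follows from boundedness of $f$, $g$ and the Jacobian of the exponential map on compact sets.

Let $\mathcal A$ be a weakly closed set of distributions and let $y\le f_*$ be nonnegative. Sum over the index of the medoid, and apply (4) to $\epsilon H$ and (5) to $(1-\epsilon)H$. This bounds $E_\ell:=\mathbb E[e^{-H};\,\mu\in\mathcal A,\,f(o)\le y]$ by

$$e^{o(\ell)}\left(\frac{yg_0+\epsilon}{(\beta\ell)^{p+1}}\right)^{\ell}\int1_{\mathcal A}(\mu)\exp\left(-\frac\epsilon4\sum_i\|\xi_i\|-\frac{(1-\epsilon)\ell}2\iint w_R\,d\mu\,d\mu\right)d\xi .$$

Apply Sanov's theorem and Varadhan's upper bound (Dembo and Zeitouni, 1998), with reference density proportional to $e^{-\epsilon\|\xi\|/4}$. Then let $R\to\infty$. The infimum commutes with this monotone limit because relative entropy has compact sublevel sets. After discarding the nonnegative first-moment term, the integral has exponential rate at most

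$$-\inf_{\mu\in\mathcal A}\left(\int\mu\log\mu+\frac{1-\epsilon}2\iint w\,d\mu\,d\mu\right).$$

Write $\mu^\epsilon$ for the dilation of $\mu$ by $1-\epsilon$. We have shown that

$$\limsup_{\ell\to\infty}\frac1\ell\log\big[(\beta\ell)^{(p+1)\ell}E_\ell\big]\le\log\frac{yg_0+\epsilon}{(1-\epsilon)^{p+1}}-\inf_{\mu\in\mathcal A}\mathcal G(\mu^\epsilon). \tag{6}$$

Taking $y=f_*$, no restriction on $\mu$, and $\epsilon\to0$ completes the proof of (1).

**Concentration.** Fix a small $\delta>0$. We claim that, given $C_\ell$, each of the following fails with exponentially small probability:

$$f(o)\ge f_*-\delta,\qquad\operatorname{dist}(\mu,\mathcal T)\le\delta,\qquad H\le(p+1+\delta)\ell . \tag{7}$$

For the first, use (6) with $y=f_*-\delta$ and divide by (1). For the second, take $\mathcal A=\{\operatorname{dist}(\cdot,\mathcal T)\ge\delta\}$. For all small $\epsilon$, the dilated distributions remain at distance at least $\delta/2$ from $\mathcal T$. The infimum in (6) therefore exceeds $-s_p$ by a fixed amount. For the third,

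$$\mathbb E\big[e^{-H};\,H>(p+1+\delta)\ell\big]\le e^{-\epsilon(p+1+\delta)\ell}\,\mathbb Ee^{-(1-\epsilon)H}.$$

Replacing $\beta$ by $(1-\epsilon)\beta$ in our upper bound costs a factor $(1-\epsilon)^{-(p+1)\ell}e^{o(\ell)}$. For small $\epsilon$, the first factor dominates.

It remains to upgrade to Wasserstein distance. Consider any sequence of configurations satisfying (7) with $\ell\to\infty$ and $\delta\to0$. By (4), the mean norm of the marks is at most $2p+2+o(1)$. Along a subsequence, the marks thus converge weakly to a translate of $\mu_*$ with $|a|\le2p+2$.

Since $\frac12\iint w\,d\mu_*d\mu_*=p+1$, pairs whose marks both have norm at most $R$ contribute at least $(p+1-\delta_R-o(1))\ell$ to $H$, where $\delta_R\to0$ as $R\to\infty$. For large $R$, at least $\ell/2$ marks have norm at most $R$. Through its pairs with these, any mark of norm greater than $2R$ contributes at least $\|\xi_i\|/4$. Hence

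$$\limsup\frac1\ell\sum_i\|\xi_i\|\,1\{\|\xi_i\|>2R\}\le4\delta_R .$$

This uniform integrability gives Wasserstein convergence. So (7) implies $\eta$-typicality when $\delta$ is small and $\ell$ is large. ∎

### A.3 Proof of Theorem 3

All probabilities here are conditional on $C_\ell$. Under the exponential link, positions and effects remain independent. The $u_i$ are iid with density proportional to $g(u)e^{-(\ell-1)u}$. Thus $P(\ell u_i>s)\asymp e^{-s}$ for $0\le s\le2\log\ell$, which gives the claim about $\max|\nu_i|$.

For a constant $K$, let

$$G_k=\Big\{\sum_jd(Z_k,Z_j)\le K,\ f(Z_k)\ge f_*/2\Big\}.$$

For $i\ne k$, let $G_{k,i}\supset G_k$ be the same event with $j=i$ omitted from the sum. Given the other positions, $Z_i$ has density proportional to $f(z)\exp(-\sum_{j\ne i}d(z,Z_j))$. On $G_{k,i}$, the sum differs from $\ell\,d(z,Z_k)$ by a bounded amount on the support of $f$. The conditional density is therefore within constant factors, depending on $K$, of

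$$\ell^pf(z)\,e^{-\ell d(z,Z_k)}. \tag{8}$$

In particular, for $r\ge1$,

$$P\big(G_k,\ \ell\,d(Z_i,Z_k)>r\big)\le Cr^{p-1}e^{-r}. \tag{9}$$

By (7), the medoid satisfies $G_k$ with $K=2(p+2)$, outside an exponentially unlikely event. Summing (9) over $i$ and $k$ with $r=5\log\ell$ proves the $O(\ell^{-2})$ bound.

By (7), exchangeability and Markov's inequality, $\sum_jd(Z_1,Z_j)\le K$ with probability at least $1-2(p+2)/K-o(1)$. On this event and (7), $d(Z_1,o)=O(1/\ell)$, so $G_1$ holds for large $\ell$. We may therefore work on $G_1$ and let $K\to\infty$ at the end.

Summing (9) over $i$ shows that whp no node is farther than $(1+\epsilon)\log\ell/\ell$ from $Z_1$. Conversely, fix $v$ with $|v|<1$. Let $B$ be the ball of radius $1/\ell$ about $\exp_{Z_1}(v\log\ell/\ell)$, and let $D$ be the event that none of $Z_2,\dots,Z_\ell$ lies in $B$. By (8), the probability that $Z_i$ is the only one of them in $B$ is at least $c\,\ell^{-|v|}P(G_1\cap D)$. These $\ell-1$ events are disjoint, so $P(G_1\cap D)=O(\ell^{|v|-1})$.

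Applying this to a finite net of the unit ball gives the Hausdorff convergence, and hence the limit of the diameter. ∎

### A.4 Proofs of Theorems 4 and 5

Let $N_\ell$ count the $\ell$-cliques. For $\ell\to\infty$ with $\ell=o(n)$, equation (1) gives

$$\mathbb EN_\ell=\Big((1+o(1))\,\lambda n\,q^{(\ell-1)/2}\ell^{-p-2}\Big)^\ell . \tag{10}$$

Markov's inequality proves both upper bounds in Theorem 4. For the remaining claims we first prove a counting lemma.

**Lemma 8.** *Under the conditions of Theorem 5, for each $\delta>0$ we have $N_\ell\ge e^{-\delta\ell}\,\mathbb EN_\ell$ whp.*

*Proof.* It suffices to obtain the factor $e^{-6\delta\ell}$ for all small $\delta$. Take marks relative to a maximizer of $f$. By discretizing $\mu_*$, choose finitely many disjoint cubes $Q_a$ of equal volume $v$, positive weights $\pi_a$ summing to one, and symmetric numbers $w_{ab}>\sup_{Q_a\times Q_b}w$, such that

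$$\sum_a\pi_a\log\frac{\pi_a}v+\frac12\sum_{a,b}\pi_a\pi_bw_{ab}\le-s_p+\delta .$$

Whp each cube contains at least $N=\lfloor(1-\delta)nf_*g_0v(\beta\ell)^{-p-1}\rfloor$ marks, and $N/\ell\to\infty$. Keep $N$ nodes from each cube. Given the latent variables, their graph can be coupled to contain a block model with edge probabilities $q_{ab}=qe^{-w_{ab}/\ell}$.

Fix integers $\ell_a=\pi_a\ell+O(1)$ summing to $\ell$. Let $Y$ count the cliques of the block model with $\ell_a$ nodes in block $a$. Stirling's formula and (10) give $\mathbb EY\ge e^{-4\delta\ell}\,\mathbb EN_\ell$.

**Case 1: $q<1$.** We use the second moment argument of Matula and of Bollobás and Erdős. Here $N=n^{1-o(1)}$, and (10) gives $\mathbb EY\to\infty$ for small $\delta$. Call a set admissible if it has the prescribed block sizes, and fix one such set $S$. Then $\operatorname{Var}Y/(\mathbb EY)^2\le\sum_{j\ge2}T_j$, where

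$$T_j=\frac1{\mathbb EY}\sum_{S'\text{ admissible},\ |S\cap S'|=j}P(S'\text{ is a clique}\mid S\text{ is a clique}).$$

At most a fraction $(\ell^2/N)^j$ of admissible sets meet $S$ in $j$ nodes. Their shared edges are all present with probability at least $q^{j^2/2}e^{-Cj}$. Alternatively, there are at most $(\ell n)^{\ell-j}$ such sets, and each needs at least $j(\ell-j)$ new edges. Thus

$$T_j\le\min\left\{\Big(\frac{e^C\ell^2q^{-j/2}}N\Big)^j,\ \frac{(\ell nq^j)^{\ell-j}}{\mathbb EY}\right\}.$$

The first bound sums to $o(1)$ over $j\le\frac32\log_{1/q}n$. The second sums to $O(1/\mathbb EY)$ over the remaining $j$. Hence $Y/\mathbb EY\to_P1$.

**Case 2: $q=1$.** Fix a sequence $a_1,\dots,a_\ell$ in which each $a$ occurs $\ell_a$ times. At step $k$, choose uniformly an unused node of block $a_k$ adjacent to all earlier choices.

Reveal edges only as nodes are chosen. Each remaining node of block $a$ then survives step $i$ independently with probability $q_{a_ia}$. Its overall survival probability is at least $e^{-\max w_{ab}}$, and only $\ell=o(N)$ nodes are removed by being chosen. By Chernoff's inequality, with probability $1-O(\ell e^{-cN})$ every step $k$ has at least

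$$m_k=(1-\delta)N\prod_{i<k}q_{a_ia_k}$$

candidates.

So whp the graph is one on which the procedure has this property with probability at least $1/2$. Each such run has probability at most $1/\prod m_k$, so there are at least $\frac12\prod m_k$ of them. Each clique arises from at most $\prod\ell_a!$ runs. Therefore $Y\ge\frac12(1-\delta)^\ell\,\mathbb EY$. ∎

Lemma 8 gives the lower bound in part 1 of Theorem 4. By Theorem 2 and Markov's inequality, whp at most $e^{-c\ell/2}\,\mathbb EN_\ell$ cliques fail to be $\eta$-typical. Lemma 8 with $\delta=c/4$ then proves Theorem 5.

**The lower bound in part 2 of Theorem 4.** Put $L=(\lambda n)^{1/(p+2)}$, and take marks at scale $\beta L$ relative to a maximizer of $f$. Keep the nodes whose marks satisfy $|x|\le r$ and $u\le1$. Their marks are iid and asymptotically uniform. Their number is

$$N=(m+o_P(1))L,\qquad m=e^{-1-s_p}v_pr^p,$$

where $v_p$ is the volume of the unit ball.

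Fix $t>0$. The missing edges among these nodes can be covered by two conditionally independent random graphs. The first is an Erdős–Rényi graph with edge probability $t/L$, independent of the marks. The second has edge probabilities $((w(\xi_i,\xi_j)-t)_++o(1))/L$.

Suppose the first graph has an independent set of size $\lfloor\alpha L\rfloor$, where $\alpha\le1$. Choose one without looking at the marks. By Chebyshev's inequality, it spans at most $(\frac12\mathbb E(w-t)_++o_P(1))L$ edges of the second graph, with the expectation taken over two uniform marks. Deleting one endpoint of each gives

$$\omega_n\ge\big(\alpha-\tfrac12\mathbb E(w-t)_+-o_P(1)\big)L. \tag{11}$$

For any $p$, take $r=1$ and $t=4$. The expectation vanishes, and Turán's theorem allows any $\alpha<m/(1+4m)$. This gives a constant $\theta_p>0$.

For large $p$, we need a bound on $s_p$. If $\vartheta$ is the angle between $x$ and $y$, then $|x-y|\ge(|x|+|y|)\sin(\vartheta/2)$. For two uniform directions, $\tau_p=\mathbb E\sin(\vartheta/2)\to2^{-1/2}$. Since $\rho_p$ is radial,

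$$-s_p\ge\int\rho_p\log\rho_p+\tau_p\int|x|\rho_p\ge-\log\int e^{-\tau_p|x|}dx=-\log\big(p!\,v_p\tau_p^{-p}\big).$$

Fix a small $\eta>0$, and take $r=\sqrt2\,p$ and $t=2p(1+\eta)$. The last display gives $\log m\ge(1-o(1))p$ as $p\to\infty$.

Frieze (1990) shows that, for every sufficiently large constant mean degree $D$, an Erdős–Rényi graph on $N$ nodes has whp an independent set of size at least $(2-\eta)N(\log D)/D$. Here $D=mt+o_P(1)$, so we may take $\alpha=1-2\eta$ for large $p$.

Finally, $w\le2r+2$, and $w>t$ requires $\cos\vartheta<-\eta$ for large $p$. This has probability exponentially small in $p$, so $\mathbb E(w-t)_+\to0$. Equation (11) now allows $\theta_p\to1$. ∎

### A.5 Proof of Theorem 6

The random effects and the volume factors cancel in the ratio. It remains to compare the integrals of $\exp(-\sum_{i<j}d(Z_i,Z_j))$ over the two manifolds. By Theorem 3, restricting to $\max_id(Z_1,Z_i)\le\delta:=10\log\ell/\ell$ changes each integral by a factor $1+O(\ell^{-2})$.

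Put $X_i=\ell\exp_{Z_1}^{-1}Z_i$. Let $Q_\ell$ be the law of these vectors on the torus, given $C_\ell$ and this restriction. Its density is proportional to $\exp(-\ell^{-1}\sum_{i<j}|X_i-X_j|)$ on a product of balls. It is therefore log-concave and invariant under simultaneous rotations.

In normal coordinates at $z\in\mathcal M$, uniformly for $|v|,|v'|\le\delta$, we have the standard expansions

$$d(\exp_zv,\exp_zv')=|v-v'|-\frac{\mathrm{Rm}_z(v,v')}{6|v-v'|}+O(\delta^4),\qquad\log J_z(v)=-\frac16\mathrm{Ric}_z(v,v)+O(\delta^3).$$

Here $J_z$ is the volume density, and $\mathrm{Rm}_z(v,v')$ is $|v\wedge v'|^2$ times the sectional curvature of the plane spanned by $v,v'$. Up to a factor $1+O(\ell^{-2})$, the required ratio is the average over $z$ of $\mathbb E_{Q_\ell}e^{\Delta_z}$, where

$$\Delta_z=\frac1{6\ell^3}\sum_{i<j}\frac{\mathrm{Rm}_z(X_i,X_j)}{|X_i-X_j|}-\frac1{6\ell^2}\sum_i\mathrm{Ric}_z(X_i,X_i)+O\Big(\frac{\log^4\ell}{\ell^2}\Big).$$

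Since $\Delta_z=O(\log^3\ell/\ell)$ uniformly, $e^{\Delta_z}=1+\Delta_z+o(1/\ell)$. Let $S(z)$ be the scalar curvature. Averaging over rotations replaces $\mathrm{Rm}_z(v,v')$ by $S(z)|v\wedge v'|^2/(p(p-1))$ and $\mathrm{Ric}_z(v,v)$ by $S(z)|v|^2/p$. The ratio is therefore

$$1-\frac{\bar S}{12p(p-1)\ell}\,\mathbb E_{Q_\ell}\left[2(p-1)|X_2|^2-\frac{|X_2\wedge X_3|^2}{|X_2-X_3|}\right]+o(1/\ell). \tag{12}$$

By Theorem 2 and exchangeability, $(X_2,X_3)$ converges in law to $(X-V,Y-V)$, with $X,Y,V$ independent draws from $\rho_p$. A tight family of log-concave laws has uniformly bounded moments of every order (Borell, 1974). So the expectation in (12) converges as well.

Now $(X-V)\wedge(Y-V)=X\wedge Y+V\wedge(X-Y)$, and the cross term in its square has mean zero. Also,

$$\mathbb E\frac{|V\wedge(X-Y)|^2}{|X-Y|}=\frac{p-1}p\,\mathbb E|V|^2\,\mathbb E|X-Y|=2(p-1)\,\mathbb E|V|^2 .$$

The terms involving $V$ cancel, which gives the stated constant.

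To prove $c_p>0$, fix $x\ne0$ and let $Y_\perp$ be the part of $Y$ orthogonal to $x$. Given $Y_\perp$, the remaining coordinate has an even unimodal density. The convolution of two even unimodal functions is largest at zero, so

$$\mathbb E\frac{|Y_\perp|^2}{|x-Y|}\le\mathbb E\frac{|Y_\perp|^2}{|Y|}=\frac{p-1}p\,\mathbb E|Y|<2(p-1).$$

The last step uses the strict Jensen inequality $\mathbb E|Y|<\mathbb E|X-Y|=2p$. Multiply by $|x|^2$ and integrate against $\rho_p$. ∎

### A.6 Proof of Theorem 7

**The corrected estimator.** Under (B1) we apply Theorem 2, and under (B2) we apply Theorem 5. In either case, whp both cliques are $\eta_\ell$-typical for some sequence $\eta_\ell\to0$. On this event their marks are uniformly integrable, and the average of $u_i$ in each clique is $(1+o(1))/\ell$.

Let $t_0=d(o_{\mathcal X},o_{\mathcal Y})$, which is bounded. For a cross pair $(i,j)$, put $s_{ij}=t_{ij}-t_0$. Then $s_{ij}\ge-t_0$ and $|s_{ij}|\le(\|\xi_i\|+\|\xi_j\|)/\ell$. Consequently,

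$$|e^{-s_{ij}}-1+s_{ij}|\le C\min(s_{ij}^2,|s_{ij}|).$$

By uniform integrability, the right side has average $o(1/\ell)$. The average cross-edge probability $\bar p$ therefore satisfies

$$-\log\bar p=d_{\mathcal{XY}}+2/\ell+o_P(1/\ell). \tag{13}$$

Neither the conditioning in (B1) nor the selection in (B2) uses cross edges. Given the latent variables and the cliques, these remain independent Bernoulli variables. Hence $\hat p-\bar p=O_P(1/\ell)$.

If the two densities have no common maximizer, then whp $t_0$ is bounded away from zero. The conditional variance of $\hat p$ is then $(1+o_P(1))\bar p(1-\bar p)/\ell^2$. The central limit theorem for bounded independent variables, the delta method and (13) give (3).

**The degree-corrected estimator.** The function $d(\cdot,z')$ is $1$-Lipschitz. For each $z$, it is smooth near $z$ for almost every $z'$. Dominated convergence shows that the positive function $\phi$ is continuously differentiable.

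Under (B1), given its own latent variables, node $i\in\mathcal X$ has a binomial number of neighbors outside the two cliques. The parameters are $n-2\ell$ and $e^{-u_i}\phi(Z_i)\int e^{-u}g(u)\,du$. Hoeffding's inequality and a union bound give, uniformly over $i\in\mathcal X$,

$$\log\deg(i)=\text{const}-u_i+\log\phi(Z_i)+O_P\Big(\sqrt{\log\ell/n}+\ell/n\Big).$$

The error is $o_P(\log\ell/\ell)$ because $\ell=o(\sqrt n)$. Let node $1$ belong to $\mathcal X$ and put $b=\nabla\log\phi(Z_1)$. By Theorem 3,

$$\log\deg(i)=\text{const}+\langle b,\exp_{Z_1}^{-1}Z_i\rangle-u_i+o_P(\log\ell/\ell),$$

where the constant does not depend on $i$.

By Theorem 2, the two middle terms have average $O_P(1/\ell)$. By Theorem 3, the inner product has maximum $(|b|+o_P(1))\log\ell/\ell$. The node attaining it has $u_i=O_P(1/\ell)$, since effects and positions are independent. As all $u_i\ge0$, the sum of the two middle terms has the same maximum to this order.

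The logarithm of the mean degree differs from the mean log-degree by $O_P(\log^2\ell/\ell^2)$. Since $d(Z_1,o_{\mathcal X})\to_P0$, we obtain

$$\hat\gamma_{\mathcal X}=-\big(|\nabla\log\phi(o_{\mathcal X})|+o_P(1)\big)\frac{\log\ell}\ell .$$

The same holds for $\mathcal Y$. Together with $-\log\hat p=d_{\mathcal{XY}}+O_P(1/\ell)$, this proves (2). ∎
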